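# The Price of Moving the Centers: Model Size and Regret of Ball Covers with a K-means Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ball-cover classifier opens a new ball whenever a point of the stream is far from all current centers. The BASE-ADJ algorithm of De Rosa, Orabona and Cesa-Bianchi also moves the centers by a K-means step, with the aim of saving balls. We ask how many balls this step can cost. The answer depends sharply on the norm. In every normed space of dimension at least three that is not an inner product space, the worst-case number of balls after $T$ points is $\Theta(T/\log T)$, and the regret with the best radius is $\Theta(T/\sqrt{\log T})$. This holds however small the metric dimension of the stream is. In inner product spaces of any dimension, and in normed planes, both quantities are polynomially smaller than $T$. The step is costly in Euclidean space too: on the line it raises the regret from $O(T^{2/3})$ to $\Theta(T^{3/4})$. Even an i.i.d. stream can produce polynomially many balls where fixed centers would produce two. A one-line change to the update restores the fixed-center guarantees in every norm.

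## I. Introduction

A classifier that learns from a data stream must be cheap to update and must stay small. Ball covers meet both needs. Each point is classified using the labels collected by the nearest ball, and a point farther than $\varepsilon$ from all centers starts a new ball. The centers are then $\varepsilon$-separated, so a stream of metric dimension $d$ creates $O(\varepsilon^{-d})$ balls regardless of its length. This packing argument underlies the regret bound $O(T^{(d+1)/(d+2)})$ proved by De Rosa, Orabona and Cesa-Bianchi [1] for their algorithm BASE.

The first point to reach a region may be a poor center. The variant BASE-ADJ of [1] therefore moves a center $c$ to $c+(x-c)/n$ when its $n$-th point $x$ is correctly classified. Its authors expect this to reduce the number of balls and report empirical gains, but give no analysis. The packing argument no longer applies, because centers can crowd together and uncover regions that were once covered.

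In this paper we ask what survives of the guarantees of BASE when the centers move. The table gives the worst-case orders in $T$ for streams of metric dimension $d$. The first row is the known baseline and the others are new.

| Centers | Space | Balls (fixed radius) | Regret (best radius) |
|---|---|---|---|
| fixed | any | $O(1)$ | $O(T^{1-1/(d+2)})$ |
| moving | dimension $\ge3$, no inner product | $\Theta(T/\log T)$ | $\Theta(T/\sqrt{\log T})$ |
| moving | any inner product space | $O(T^{1-1/(2d+3)})$ | $O(T^{1-1/(5d+6)})$ |
| moving | any normed plane | $O(T^{4/5})$ | $O(T^{11/12})$ |
| moving | Euclidean $\mathbb R^d$ | between $T^{d/(d+2)}$ and $T^{d/(d+1)}$ | between $T^{1-1/(2d+2)}$ and $T^{1-1/(3d+2)}$ |
| moving | the line ($d=1$) | $\Theta(T^{1/3})$ | $\Theta(T^{3/4})$ |

The lower bounds share one mechanism. The stream opens a ball, drags it next to the older ones, and opens another in the vacated space. A point can drag only its nearest center, so the cost lies in approaching the old centers. Under a Euclidean norm, getting within distance $h$ of a resting center takes order $(\varepsilon/h)^2$ points.

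Under the maximum norm on $\mathbb R^3$ it takes only order $\log(\varepsilon/h)$. If a center $c$ exceeds all old centers in every coordinate, then it is the nearest center to $c+r(1,-1,-1)$ for every $r>0$. The same is true for the two other permutations of $(1,-1,-1)$, and the three directions add up to $(-1,-1,-1)$, which leads straight to the old centers. We show that such a triple of directions exists in every non-Euclidean norm of dimension at least three.

The upper bounds face a different obstacle. Moving centers leave the data set, and its convex hull can have much larger dimension. We avoid covering the hull by charging each center to the last point that moved it.

Section II reviews earlier work and Section III gives the setting. Section IV states the main results, which are proved in Section V. Section VI treats i.i.d. streams, Section VII gives the modified update, and Section VIII lists what remains open.

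## II. Related Work

Three lines of work bear on our question.

**Covers with fixed centers** go back to the leader algorithm [2]. They were used for online nonparametric prediction in [3], [4], [1], and with locally adaptive radii in [5]. These analyses bound the model size by packing. Chaining algorithms [6], [7] attain better regret with other models. Our results concern the K-means step, and are not minimax bounds for the prediction problem.

**Sequential K-means** is due to MacQueen [8], who also considered creating and merging clusters by distance thresholds. Creating clusters by a threshold while moving their centers is known as leader-follower clustering [9]. For a prescribed number of centers, convergence on random streams is studied in [8], [10], and the recovery of cluster structure under random and adversarial orders in [11]. Charikar et al. [12] give competitive bounds for other incremental clustering rules. We know of no earlier analysis of the number of centers created by the threshold rule with running means.

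**Characterizations of inner product spaces** supply the geometry. We use a theorem of Kakutani [13] on projections and, in the plane, the antinorm [14]. Inner product spaces and planes are also the exceptional cases in the theorems of Klee [15] and Garkavi [16] on circumcenters lying in convex hulls.

The closest work is [1]. We take from it the algorithms and the division of the regret into an estimation term and an approximation term.

## III. Problem Setting

Let $(\mathcal X,\|\cdot\|)$ be a nonzero real normed space. A *$(C,d)$-set* is a subset of diameter at most $1$ that can be covered by at most $C\delta^{-d}$ balls of radius $\delta$, for every $\delta\in(0,1]$. A *$(C,d)$-stream* is a sequence $(x_1,y_1),\dots,(x_T,y_T)$ whose points lie in a $(C,d)$-set and whose labels lie in $\{0,1\}$. Thus $d$ is the metric dimension in the sense of [1].

After seeing $x_t$, the learner predicts $1$ with probability $p_t$. Its regret is
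$$\sum_{t=1}^T|p_t-y_t|-\inf_f\sum_{t=1}^T|f(x_t)-y_t|,$$
where $f$ ranges over the $L$-Lipschitz functions from $\mathcal X$ to $[0,1]$. Constants in asymptotic notation may depend on $\mathcal X,C,d,L$, but not on $T$ or on the radius.

## IV. Ball Covering with Moving Centers

### A. The algorithm

Each ball stores a center $c$, the count $n$ of its points, and the difference $D$ between its numbers of labels $1$ and $0$.

**Algorithm ADJ$(\varepsilon)$.** For $t=1,\dots,T$:

1. Find the ball whose center is nearest to $x_t$. Let $p_t$ be $\frac12+\frac{D}{2\sqrt{n+2}}$, clipped to $[0,1]$. If there is no ball, let $p_t=\frac12$.
2. If no center is within distance $\varepsilon$ of $x_t$, *create* a ball with center $x_t$, count $1$ and $D=2y_t-1$.
3. Otherwise the nearest ball *absorbs* $x_t$. Set $n\leftarrow n+1$. If $y_t$ is the majority label of the ball's earlier points, set $c\leftarrow c+(x_t-c)/n$. Update $D$.

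Ties are broken by any fixed rule. Step 3 is the update of BASE-ADJ. Step 1 is the randomized prediction of BASE, which we keep because any deterministic prediction has linear regret on some stream. We hold the radius fixed during a run and allow it to be tuned to $T$. The shrinking radius and restarts of [1] are discussed at the end of Section V.

Our upper bounds hold for any rule that decides whether to make the move in step 3. Our lower bounds on the number of balls use a single label, so every move is made. They therefore apply to plain leader-follower clustering with running means.

### B. Guarantees

Let $N(T,\varepsilon)$ and $R(T,\varepsilon)$ be the suprema, over $(C,d)$-streams, of the final number of balls and of the regret of ADJ$(\varepsilon)$. Let $R^*(T)=\inf_{0<\varepsilon\le1}R(T,\varepsilon)$. In both theorems $d>0$ and $L>0$ are fixed, and $C$ is at least a constant depending on $\mathcal X$ and $d$.

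> **Theorem 1.**
>
> (i) If $\dim\mathcal X\ge3$ and the norm is not induced by an inner product, then
> $$N(T,\varepsilon)=\Theta\Big(\frac T{\log T}\Big),\qquad R^*(T)=\Theta\Big(\frac T{\sqrt{\log T}}\Big).$$
> The first estimate is uniform over $T^{-1/(d+2)}\le\varepsilon\le\frac1{10}$.
>
> (ii) If $\mathcal X$ is an inner product space, then $N(T,\varepsilon)=O\big(T\,(T\varepsilon^d)^{-1/(2d+3)}\big)$ and $R^*(T)=O(T^{1-1/(5d+6)})$. The constants do not depend on $\mathcal X$.
>
> (iii) If $\dim\mathcal X=2$, then $N(T,\varepsilon)=O(T^{4/5}\varepsilon^{-2/5})$ and $R^*(T)=O(T^{11/12})$.

The three cases cover all normed spaces. The average regret therefore tends to zero in every norm, and it does so at a polynomial rate if and only if $\mathcal X$ is an inner product space or a plane. Case (i) includes the $\ell_p$ norm on $\mathbb R^3$ for every $p\ne2$.

> **Theorem 2.** Let $\mathcal X$ be Euclidean $\mathbb R^d$. For $T^{-1/d}\le\varepsilon\le\frac1{10}$,
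> $$\Omega\big((T/\varepsilon^2)^{\frac d{d+2}}\big)\le N(T,\varepsilon)\le O\big((T/\varepsilon)^{\frac d{d+1}}\big).$$
> Moreover,
> $$\Omega\big(T^{1-\frac1{2d+2}}\big)\le R^*(T)\le O\big(T^{1-\frac1{3d+2}}\big).$$
> For $d=1$ both lower bounds are tight.

In the regret bound of BASE, then, the K-means step multiplies the Euclidean dimension by a factor between $2$ and $3$. On the line the factor is exactly $2$.

## V. Proofs

We use two published results.

- **Feder, Merhav and Gutman [17].** On any binary sequence of length $n$, the rule in step 1, started from $n=D=0$, makes in expectation at most $\sqrt{n+1}+\frac12$ more mistakes than the better constant label.
- **Kakutani [13].** If every two-dimensional subspace of a three-dimensional real normed space is the range of a linear projection of norm one, then the norm is induced by an inner product.

### A. From model size to regret

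**Lemma 1.**

(a) On a stream that creates $N$ balls, the regret is at most $2.5\sqrt{NT}+2L\varepsilon T$.

(b) $R(T,\varepsilon)\ge\min\{L\varepsilon,1\}\,T/2$.

(c) Suppose a stream with all labels $1$ creates $k$ balls, each of count at most $n$. Suppose its points and the final centers lie in a $(C,d)$-set, and these centers are distinct. Then $R(T,\varepsilon)\ge k\sqrt n/3$ for all $T\ge34nk$.

*Proof.* (a) Consider a ball with final center $c$ and final count $n$. Its first label is predicted by another ball, which costs at most an extra $\frac12$. Its regret against the constant $f(c)$ is therefore at most $\sqrt{n+1}+1\le2.5\sqrt n$, as in [1].

Its $m$-th point is within $\varepsilon\big(1+\sum_{l=m+1}^n1/l\big)$ of $c$. These distances sum to at most $2\varepsilon n$, so replacing $f(c)$ by $f(x_t)$ costs at most $2L\varepsilon n$. Sum over the balls and apply the Cauchy–Schwarz inequality.

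(b) Alternate the examples $(x,1)$ and $(x',0)$, where $\|x-x'\|=r=\min\{\varepsilon,1/L\}$. There is only one ball, and every round costs the learner at least $\frac12$. The function $f(z)=\max\{0,\frac{1+Lr}2-L\|z-x\|\}$ pays $\frac{1-Lr}2$ per round.

(c) Extend the stream by sending each ball copies of its own center, which moves nothing. Send labels $1$ until the count is $n$, then $n$ labels $0$, then $16n$ pairs $1,0$. Fill any remaining time with labels $1$.

Compare with $f\equiv1$. Rounds with label $1$ have nonnegative regret. During the $n$ zeros we have $p_t\ge\frac12$, and $p_t=1$ whenever $D\ge2\sqrt n$. These rounds contribute at least $-\sqrt n$. Each pair is predicted with $D=0$ and then $D=1$, so it contributes at least $1/(2\sqrt{35n})$. The total per ball is at least $(8/\sqrt{35}-1)\sqrt n\ge\sqrt n/3$. ∎

### B. Upper bounds on the model size

Let $B(n)$ be the number of balls with final count at most $n$. For every $n\ge1$, the total number of balls satisfies
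$$N\le B(n)+T/n.\tag{1}$$

**Lemma 2.** Two balls of count at most $n$ have centers at distance at least

- $\varepsilon4^{1-n}$ in any normed space;
- $\varepsilon/n$ in an inner product space;
- $\varepsilon/(\kappa n^2)$ in a normed plane, where $\kappa$ depends only on the norm.

*Proof.* The distance exceeds $\varepsilon$ when the younger ball is created. Suppose one center $c$ moves towards $x$ as its count becomes $m\ge2$, and let $c'$ be the other center. Put $w=c-c'$ and $v=x-c$. Then $\|v\|\le\|v+w\|$, and the new difference of the centers is $w'=w+v/m$.

In any norm,
$$\|w'\|\ge\|v+w\|-(1-\tfrac1m)\|v\|\ge\|v\|/m=\|w'-w\|.$$
Hence $\|w'\|\ge\|w\|/2$. The two centers make at most $2(n-1)$ moves in total.

In an inner product space, $2\langle v,w\rangle\ge-\|w\|^2$, and so
$$\|w'\|^2\ge(1-\tfrac1m)\|w\|^2.\tag{2}$$
Now use $\prod_{m=2}^n(1-\frac1m)=\frac1n$ for each of the two balls.

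In a plane, consider the antinorm $|w|_*=\max_{\|z\|\le1}\det(w,z)$. It is a norm, hence equivalent to $\|\cdot\|$, and it suffices to show $|w'|_*\ge(1-\frac1m)|w|_*$. Since $w'=(1-\frac1m)w+\frac1m(v+w)$, we only need a maximizer $z$ for $w$ with $\det(v+w,z)\ge0$.

If $v=aw$, then $a\ge-\frac12$ and any maximizer works. Otherwise, note that the convex function $s\mapsto\|v+sw\|$ is no smaller at $1$ than at $0$, so it has a minimizer $s_0\le1$. The vector $v_0=v+s_0w$ has least norm on the line $\{z:\det(w,z)=\det(w,v)\}$. Thus one of $\pm v_0/\|v_0\|$ is a maximizer $z$. For this choice, $\det(v+w,z)=(1-s_0)|w|_*\ge0$. ∎

The centers need not lie in a $(C,d)$-set, so their separation does not directly bound their number. The next lemma transfers the separation back to the stream.

**Lemma 3.** On a $(C,d)$-stream, suppose the balls of final count at most $n$ have final centers at pairwise distance at least $\delta$, where $0<\delta\le\varepsilon$. Then
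$$B(n)\le C\varepsilon^{-d}(8n\varepsilon/\delta)^{d+1}.$$

*Proof.* For each such ball $i$, let $c_i$ be its final center and let $\bar x_i$ be the last point that created or moved it. Put $a_i=\|\bar x_i-c_i\|\in[0,\varepsilon]$. Take two of these balls, with $\bar x_i$ arriving after $\bar x_j$, and set
$$\Delta=\|\bar x_i-\bar x_j\|+|a_i-a_j|.$$

We claim that $a_i\le(n-1)\Delta$. If $\bar x_i$ created its ball, then $a_i=0$. Otherwise it was absorbed as the $m$-th point, for some $m\le n$, and its distance to the center before the move was $a_im/(m-1)$. Ball $j$ was already in its final position, so
$$a_i\frac m{m-1}\le\|\bar x_i-c_j\|\le\|\bar x_i-\bar x_j\|+a_j\le\Delta+a_i.$$
This proves the claim. Consequently,
$$\delta\le\|c_i-c_j\|\le2a_i+\Delta\le(2n-1)\Delta.$$

Cover the stream by balls of radius $\delta/(8n)$, and cover $[0,\varepsilon]$ by at most $8n\varepsilon/\delta$ intervals of length $\delta/(4n)$. Two pairs $(\bar x_i,a_i)$ in the same product of a ball and an interval would have $\Delta\le\delta/(2n)$. So each product contains at most one pair. ∎

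**Lemma 4.** On the line, $(N-1)^3\le4T/\varepsilon^2$.

*Proof.* Assume $N\ge2$. Let $\Phi$ be the product of $\min\{g/\varepsilon,1\}$ over the gaps $g$ between consecutive centers. Creating a ball leaves $\Phi$ unchanged. A move preserves the order of the centers and shrinks at most one gap, by a factor controlled by (2). If $n_1,\dots,n_N$ are the final counts, the AM–GM inequality gives
$$(T/N)^{-N/2}\le\prod_in_i^{-1/2}\le\Phi\le\big(\varepsilon(N-1)\big)^{-(N-1)},$$
because the counts sum to $T$ and the gaps sum to at most $1$. Since $\varepsilon(N-1)\le2^N$, we obtain $\varepsilon(N-1)\le2\sqrt{T/N}$. ∎

### C. Lower bounds on the model size

A linear functional $\phi$ *norms* a vector $v\ne0$ if $\|\phi\|=1$ and $\phi(v)=\|v\|$. We first find the three directions promised in the introduction.

**Lemma 5.** Under the hypothesis of Theorem 1(i), there are a three-dimensional subspace $Y$, unit vectors $u,v_1,v_2,v_3\in Y$, functionals $\phi_i\in Y^*$ norming $v_i$, and numbers $\lambda_i\ge0$ such that
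$$\phi_i(u)>0\quad(i=1,2,3),\qquad \lambda_1v_1+\lambda_2v_2+\lambda_3v_3=-u.$$

*Proof.* Choose $Y$ to contain two vectors that violate the parallelogram law. For a unit vector $u\in Y$, let $V_u$ be the set of nonzero $v\in Y$ normed by some $\phi$ with $\phi(u)>0$.

Suppose the lemma fails, and fix any unit vector $u$. By Carathéodory's theorem, the convex cone generated by $V_u$ omits $-u$. It therefore lies in a half-space $\{\psi\ge0\}$, with $\psi$ a nonzero linear functional. If $\|v-u\|<\frac12$ and $\phi$ norms $v$, then $\phi(u)\ge\|v\|-\|v-u\|>0$. Thus $u$ is interior to $V_u$, and $\psi(u)>0$.

Let $w\in\ker\psi$ and $F(s)=\|w+su\|$. For $s<0$ we have $\psi(w+su)<0$, so any $\phi$ norming $w+su$ satisfies $\phi(u)\le0$. As $\phi(u)$ is a subgradient of $F$ at $s$, the function $F$ is nonincreasing on $(-\infty,0]$. Applying this also to $-w$ gives $\|w+su\|\ge\|w\|$ for all $s$.

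The projection onto $\ker\psi$ along $u$ therefore has norm one. Its adjoint is a norm-one projection of $Y^*$ onto $\{\phi:\phi(u)=0\}$. Every two-dimensional subspace of $Y^*$ has this form for some $u$. By Kakutani's theorem $Y^*$ is Euclidean, and hence so is $Y$, a contradiction. ∎

**Lemma 6.** Under the hypothesis of Theorem 1(i), let $\varepsilon\le\frac1{10}$ and $k\ge2$. There is a stream as in Lemma 1(c) with $k$ balls and $n=O(\log k)$.

*Proof.* With the notation of Lemma 5, put $\alpha=\min_i\phi_i(u)\le1$, $\Lambda=\sum_i\lambda_i\ge1$ and $\theta=\alpha/(2\Lambda)$. Define
$$g_1=2\varepsilon,\qquad s_\ell=\min\Big\{\theta g_\ell,\frac{\varepsilon}{4\Lambda\ell}\Big\},\qquad g_{\ell+1}=g_\ell-s_\ell.$$
All $g_\ell$ are positive and the harmonic series diverges, so the first term attains the minimum at some $\ell\ge1/\theta$. From then on $\ell g_\ell$ is nonincreasing, and the first term keeps attaining the minimum. The recursion is homogeneous in $\varepsilon$, so $g_\ell=O(\varepsilon(1-\theta)^\ell)$. Let $h$ be the first $g_\ell$ that is at most $\varepsilon k^{-1-2/d}$. Its index is $O(\log k)$.

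We place centers at $0,hu,\dots,(k-1)hu$, in this order. The first point of the stream is $0$. Let $b$ be the center placed last. Send $b+2\varepsilon u$, which creates a ball, and let $c$ denote the current center of this ball.

In round $\ell=1,2,\dots$, for $i=1,2,3$, send
$$x=c+rv_i,\qquad r=ms_\ell\lambda_i,$$
where $m\le4\ell$ is the count the ball will have after absorbing $x$. Note that $r\le\varepsilon$. If the three points are absorbed by this ball, they move $c$ from $b+g_\ell u$ to $b+g_{\ell+1}u$.

We check inductively that they are. Within the round, $\|c-b-g_\ell u\|\le\Lambda s_\ell\le\alpha g_\ell/2$. For every old center $c'$, the vector $b-c'$ is a nonnegative multiple of $u$. Hence
$$\|x-c'\|\ge\phi_i(x-c')=r+\phi_i(c-c')\ge r+\alpha g_\ell/2>\|x-c\|.$$
After $O(\log k)$ rounds $c=b+hu$, and we proceed to the next ball.

It remains to bound the metric dimension. Let $P$ be the set of final centers, and let $W$ consist of $0$ and the offsets $x-b$ of all points sent to one ball. The offsets are the same for every ball after the first, so $P+W$ contains the stream and the centers.

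The offsets in round $\ell$ have norm at most $4\varepsilon$, and also $O(\ell(1-\theta)^\ell)$. Thus $O(\log(2/\delta))$ balls of radius $\delta/2$ cover $W$. The set $P$ has diameter at most $\varepsilon k^{-2/d}$. It is covered by one such ball if $\delta\ge k^{-2/d}$, and by $k\le\delta^{-d/2}$ of them otherwise. So $P+W$ has diameter at most $9\varepsilon$ and covering numbers $O(\delta^{-d})$. ∎

**Lemma 7.** In Euclidean $\mathbb R^d$, let $\varepsilon\le\frac1{10}$ and $n\ge64$. For every $k\le\big(\sqrt n/(32\sqrt d\,\varepsilon)\big)^d$ there is a stream as in Lemma 1(c) with parameters $k$ and $n$.

*Proof.* Put $h=16\varepsilon/\sqrt n\le2\varepsilon$. The grid of spacing $h$ in $[0,1/(2\sqrt d)]^d$ has at least $k$ points. We place centers on $k$ of them, in nondecreasing order of the last coordinate. For each target we use only points on the vertical line through it, described by their height above the target.

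A point at height $2\varepsilon$ creates a ball. While its center is at height $z>h/4$, send the point at height $z/2$. Old centers have height at most $0$ and differ from the target, so the new ball absorbs this point. Since $(1-\frac1{2l})^2\le\frac l{l+1}$, the height at count $m$ is
$$2\varepsilon\prod_{l=2}^m\Big(1-\frac1{2l}\Big)\le2\varepsilon\sqrt{\frac2{m+1}}.$$
This stage therefore ends at a count $m_0\le n/2$.

Next, repeatedly send the point at height $-h/4$. While the center has height in $[0,h/4]$, any point with height in $[-h/4,h/4]$ is within $h/2\le\varepsilon$ of it, and at least $3h/4$ from all old centers. Such a point is absorbed by the new ball. At count $m$ we have $z+h/4\le hm_0/(2m)$, so the center would reach or pass the target by count $2m_0\le n$. Shorten that last pull so that the center lands on the target. All points used lie in a set of diameter at most $\frac12+2.5\varepsilon\le1$. ∎

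### D. Proofs of the theorems

*Proof of Theorem 1.* (i) Lemmas 2 and 3 give $B(n)\le C\varepsilon^{-d}8^{n(d+1)}$, since $8n\,4^{n-1}\le8^n$. Take $n=\lfloor\log_8T/((d+1)(d+2))\rfloor$. For $\varepsilon\ge T^{-1/(d+2)}$, inequality (1) yields
$$N\le CT^{(d+1)/(d+2)}+T/n=O(T/\log T).$$
Lemma 1(a) with $\varepsilon=T^{-1/(d+2)}$ gives the upper bound on $R^*(T)$.

For $\varepsilon\le\frac1{10}$, apply Lemma 6 with $n=\lceil A\log T\rceil$ and $k=\lfloor T/(34n)\rfloor$, where $A$ is a sufficiently large constant. This gives $\Omega(T/\log T)$ balls and, by Lemma 1(c), regret $\Omega(T/\sqrt{\log T})$. For $\varepsilon>\frac1{10}$ the regret is linear by Lemma 1(b).

(ii) Lemmas 2 and 3 give $B(n)\le C\varepsilon^{-d}(8n^2)^{d+1}$. If $T\varepsilon^d<1$, the claim follows from $N\le T$. Otherwise use (1) with $n=\lceil(T\varepsilon^d)^{1/(2d+3)}\rceil$. For the regret, take $\varepsilon=T^{-1/(5d+6)}$ in Lemma 1(a).

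(iii) The centers lie in the convex hull of the stream, which has diameter at most $1$. Lemma 2 and a comparison of areas give $B(n)=O(n^4/\varepsilon^2)$. If $T\varepsilon^2<1$ the claim is trivial, and otherwise we use (1) with $n=\lceil(T\varepsilon^2)^{1/5}\rceil$. For the regret, take $\varepsilon=T^{-1/12}$. ∎

*Proof of Theorem 2.* Lemma 2 and a comparison of volumes give $B(n)=O((n/\varepsilon)^d)$. Use (1) with $n=\lceil(T\varepsilon^d)^{1/(d+1)}\rceil$, and then Lemma 1(a) with $\varepsilon=T^{-1/(3d+2)}$. For $d=1$, use Lemma 4 and $\varepsilon=T^{-1/4}$ instead.

The lower bound on $N$ follows from Lemma 7 with $n=\lceil64(T\varepsilon^d)^{2/(d+2)}\rceil$ and $k$ a small constant times $T/n$. For the regret, Lemma 1(b) handles $\varepsilon\ge T^{-1/(2d+2)}$. For smaller $\varepsilon$, Lemma 7 with $n=\lceil T^{1/(d+1)}\rceil$ allows $k=\Omega(T/n)$. Lemma 1(c) then gives regret $\Omega(T/\sqrt n)$. ∎

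**Shrinking radii and restarts.** In [1], a phase with dimension estimate $d_i$ uses radius $t^{-1/(d_i+2)}$ at its $t$-th step. The phase ends, and the estimate increases, once the number of balls exceeds a threshold of order $t^{d_i/(d_i+2)}$.

The stream of Lemma 6 works unchanged if the radius varies in $[\varepsilon,2\varepsilon)$. Repeat the first point of the phase $T/2$ times, and then run that stream from this point with $\varepsilon=T^{-1/(d_i+2)}$. For large $T$ its $\Omega(T/\log T)$ balls exceed the threshold. Every phase can be ended in this way, with summable values of $\varepsilon$. So in case (i), a bounded three-dimensional stream drives the dimension estimate of BASE-ADJ to infinity.

## VI. Independent Streams

The streams above are carefully ordered. Polynomial growth also occurs without any control of the order.

> **Theorem 3.** There are absolute constants $C,\gamma>0$ with the following property. For every $\varepsilon\le\frac12$ and all large $T$, there is a distribution $\mu$ on a $(C,1)$-set in a Euclidean space such that, on $T$ independent draws labeled $1$, ADJ$(\varepsilon)$ creates at least $T^\gamma$ balls with probability $1-o(1)$. With fixed centers, at most two balls are created.

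The distribution and the ambient dimension depend on $T$. Differences in probability take over the role of the order: a rare point creates a ball, and more frequent points drag it to a resting place determined by its first point.

*Proof.* We use radius $1$ and scale by $\varepsilon$ at the end. Put $M=\lfloor T^{1/432}\rfloor$, assumed large, and
$$k=M^3,\quad\rho=M^{-3},\quad\zeta=M^{-20},\quad\nu=M^{66},\quad\beta=M^{-75}.$$
Let $u,e_1,\dots,e_k$ be orthonormal. The distribution has four parts.

| Part | Points | Law | Total mass |
|---|---|---|---|
| seeds | $1.1u+\rho e_j$ | uniform in $j$ | $M^{-430}$ |
| rail | $\xi u$, for $\zeta\le\xi\le0.9$ | density proportional to $\xi^{-6}$ | $M^{-260}$ |
| slots | $s_j=\zeta u+\rho e_j$ | uniform in $j$ | $M^{-80}$ |
| origin | $0$ | point mass | the rest |

The support lies in the union of a segment of length $1.1$ and $2k$ points within $1/k$ of that segment. Its covering numbers are therefore $O(1/\delta)$. No three of its points are pairwise more than $1$ apart, which proves the claim about fixed centers.

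*Step 1: geometry.* Call the first ball the *anchor*, and assume in this step that its center $b$ satisfies $\|b\|\le\beta$. Put $G(x,c)=\|x-c\|^2-\|x\|^2$. Every non-seed point $x$ of the support is within distance $1$ of $b$ and has $|G(x,b)|\le3\beta$. Such a point creates no ball, and a center $c$ with $G(x,c)>3\beta$ cannot absorb it.

Consider a ball created by seed $j$, with center $c$ and count $n$. Call it *parked* if $\|c-s_j\|\le\zeta$. If it has absorbed only rail points, then $c=zu+(\rho/n)e_j$ with $1.1/n\le z\le1.1$. Call such a ball *descending* if
$$n\le\nu\qquad\text{and}\qquad g:=z(z-2\zeta)\ge\frac{\rho^2}{3n}.$$
A newly created ball is descending, and every descending ball has $z>2\zeta$. We need three facts.

**(A)** *A parked ball can absorb only $s_j$, and so it stays parked.* It is farther than $1$ from every seed. For every other $x\ne s_j$ in the support, $G(x,c)\ge(\rho-\zeta)^2-4\zeta>3\beta$.

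**(B)** *If $c$ is the center of a descending ball, no center on the segment from $c$ to $s_j$ can absorb the origin or a slot $s_i\ne s_j$.* Indeed, for $c_\tau=(1-\tau)c+\tau s_j$ with $\tau\in[0,1]$,
$$\begin{aligned}G(0,c_\tau)\ge G(s_i,c_\tau)&\ge(1-\tau)^2(g+\zeta^2)-\zeta^2+\tau^2\rho^2\\&\ge\Big[(1-\tau)^2g+\frac{\tau^2\rho^2}2\Big]+\Big[\frac{\tau^2\rho^2}2-2\tau\zeta^2\Big]\\&\ge\frac{\rho^2}{6\nu}-\frac{2\zeta^4}{\rho^2}>3\beta.\end{aligned}$$

**(C)** *A descending ball with $n<\nu$ and $G(s_j,c)\ge-3\beta$ is still descending after it absorbs a rail point.* We have $G(s_j,c)=g+\rho^2/n^2-2\rho^2/n$, so $g\ge\rho^2/n-3\beta$. Put $q=n/(n+1)\ge\frac12$. The new height is at least $qz>\zeta$. Hence the new value of $g$ is at least
$$qz(qz-2\zeta)=q^2g-\frac{2\zeta qz}{n+1}\ge\frac{q(\rho^2-2.2\zeta)}{n+1}-3\beta\ge\frac{\rho^2}{3(n+1)}.$$

*Step 2: descents are short.* Call the model *regular* if $\|b\|\le\beta$, the newest ball is descending, and all remaining balls except the anchor are parked. In a regular model, the newest ball absorbs the rail points whose $\xi$ lies above the threshold
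$$\frac{\|c\|^2-\|b\|^2}{2(z-\langle b,u\rangle)}\le\frac{z^2(1+\rho^2)}{2(z-\beta)}\le0.51z.$$
In particular, it absorbs all those with $\xi\ge0.6$.

Since $\zeta<z/2$, the conditional mean of an absorbed $\xi$ is at most $\frac54\cdot0.51z<\frac23z$. The expected height after such an absorption is thus at most $z\big(1-\frac1{3(n+1)}\big)$.

Follow $Z=z(n+1)^{1/3}$ from the creation of the ball, and set it to zero once the model is not regular or another ball is created. Because $(1+a)^{1/3}\le1+a/3$, the process $Z$ is a nonnegative supermartingale. It starts below $2$, and if it is nonzero at count $\nu$ then it exceeds $2\zeta\nu^{1/3}=2M^2$. By the maximal inequality, this has probability at most $M^{-2}$.

*Step 3: a good event.* Regard the stream as infinite, and call seeds and rail points *rare*. We claim that the following all hold with probability $1-O(1/M)$.

1. In every prefix, at most a fraction $\beta$ of the points differ from $0$.
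2. At least $M+1$ seeds arrive by time $T$, and the first $M$ are distinct.
3. After each of the first $M$ seeds, $\nu$ rail points with $\xi\ge0.6$ arrive before the next seed.
4. Up to seed number $M+1$, every slot appears between any two consecutive rare points.
5. When a ball created by one of the first $M$ seeds first absorbs its slot, $\nu/\zeta$ further copies of that slot arrive before the next rare point.
6. None of these balls reaches count $\nu$ with $Z\ne0$.

Event 1 fails with probability at most $3M^{-80}/\beta$, by the maximal inequality for averages of i.i.d. nonnegative variables. Event 2 is handled by Markov's inequality and the birthday bound $M^2/k$. Event 6 is handled by Step 2.

For the others, let $E$ and $F$ be disjoint sets. After any stopping time, the probability of seeing a point of $F$ before $m$ points of $E$ is at most $m\mu(F)/\mu(E)$. The rail above $0.6$ has mass at least $\zeta^5M^{-260}=M^{-360}$, and each slot has mass $M^{-83}$. The expected number of rare points up to seed $M+1$ is $O(M^{171})$. So events 3, 4 and 5 fail with probabilities of order at most
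$$M\nu M^{-70},\qquad M^{171}kM^{-177},\qquad M(\nu/\zeta)M^{-177},$$
respectively. Each is at most $M^{-3}$.

*Step 4: induction.* Assume events 1–6. The first point is $0$. By event 1, $\|b\|\le\beta$ for as long as the anchor absorbs every copy of $0$. Facts (A) and (B) guarantee that it does so in all the configurations that arise below.

Suppose that one of the first $M$ seeds, with index $j$, arrives when all balls except the anchor are parked. It creates a descending ball. By event 2 and (A), no parked ball absorbs $s_j$. By (B), until the next seed the descending ball can absorb only rail points and $s_j$.

Whenever it absorbs a rail point while descending, event 4 shows that $s_j$ has arrived since its creation or previous move. That copy went to the anchor, so $G(s_j,c)\ge-3\beta$. By (C) and event 6, the ball remains descending with count below $\nu$. By event 3 and Step 2, this cannot last until the next seed. Hence the ball absorbs $s_j$ before then.

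That move reduces its distance from $s_j$ to at most
$$(1-1/\nu)(\|s_j\|+\beta)<\|s_j\|-\beta.$$
The ball therefore absorbs the subsequent copies of $s_j$, and by (B) it absorbs nothing else until the next rare point. By event 5 its count grows in this period from below $\nu$ to above $\nu/\zeta$. Its distance from $s_j$ thus falls from at most $1$ to at most $\zeta$, and it is parked.

Each of the first $M$ seeds consequently creates a ball, and the theorem holds with $\gamma=1/433$. ∎

## VII. Bounded Model Size

All our lower bounds carry a center far from where it was created. Forbidding this is enough. Let each ball remember its first point, and *skip any move that would put the center farther than $\varepsilon/2$ from that point.*

> **Proposition 4.** In every normed space and on every $(C,d)$-stream, the modified algorithm creates at most $C(4/\varepsilon)^d$ balls. With $\varepsilon=T^{-1/(d+2)}$, its regret is at most $\big(2.5\sqrt C\,2^d+2L\big)T^{(d+1)/(d+2)}$.

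*Proof.* A point that creates a ball is farther than $\varepsilon$ from all centers, and hence farther than $\varepsilon/2$ from all earlier first points. A ball of radius $\varepsilon/4$ therefore contains at most one first point. The proof of Lemma 1(a) allows moves to be skipped, so it gives the regret bound. ∎

The change costs one stored vector per ball and one distance computation per update. It has no effect on a run in which the centers stay within $\varepsilon/2$ of their first points.

## VIII. Conclusion and Future Works

The K-means step can make a ball cover grow without bound on a bounded set. Inner product spaces and planes are exactly the normed spaces in which a polynomial rate of convergence survives. In all other normed spaces, and on the line, we determined the worst-case model size and regret up to constant factors. These worst-case results are compatible with the empirical gains reported in [1], and Proposition 4 removes the risk cheaply.

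We have not determined the exact exponents in inner product spaces of dimension at least two, or in normed planes. The exponent in Theorem 3 is not optimized, and we do not know whether that theorem holds in a fixed ambient dimension. Finally, AUTO-ADJ [1] combines moving centers with radii that shrink after mistakes, and our analysis does not cover it.

## References

[1] R. De Rosa, F. Orabona, N. Cesa-Bianchi. The ABACOC algorithm: a novel approach for nonparametric classification of data streams. *ICDM*, 2015. Long version: arXiv:1508.04912.

[2] J. A. Hartigan. *Clustering Algorithms*. Wiley, 1975.

[3] E. Hazan, N. Megiddo. Online learning with prior knowledge. *COLT*, 2007.

[4] S. Kpotufe, F. Orabona. Regression-tree tuning in a streaming setting. *NIPS*, 2013.

[5] I. Kuzborskij, N. Cesa-Bianchi. Locally-adaptive nonparametric online learning. *NeurIPS*, 2020.

[6] P. Gaillard, S. Gerchinovitz. A chaining algorithm for online nonparametric regression. *COLT*, 2015.

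[7] P. Liautaud, P. Gaillard, O. Wintenberger. Minimax-optimal and locally-adaptive online nonparametric regression. arXiv:2410.03363, 2024.

[8] J. MacQueen. Some methods for classification and analysis of multivariate observations. *Fifth Berkeley Symposium on Mathematical Statistics and Probability*, 1967.

[9] R. O. Duda, P. E. Hart, D. G. Stork. *Pattern Classification*, 2nd ed. Wiley, 2001.

[10] S. Dasgupta, G. Mahajan, G. So. Convergence of online k-means. arXiv:2202.10640, 2022.

[11] M. Ackerman, S. Dasgupta. Incremental clustering: the case for extra clusters. *NIPS*, 2014.

[12] M. Charikar, C. Chekuri, T. Feder, R. Motwani. Incremental clustering and dynamic information retrieval. *SIAM Journal on Computing* 33(6), 2004.

[13] S. Kakutani. Some characterizations of Euclidean space. *Japanese Journal of Mathematics* 16, 1939.

[14] H. Martini, K. J. Swanepoel. Antinorms and Radon curves. *Aequationes Mathematicae* 72, 2006.

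[15] V. Klee. Circumspheres and inner products. *Mathematica Scandinavica* 8, 1960.

[16] A. L. Garkavi. On the Chebyshev center and convex hull of a set. *Uspekhi Matematicheskikh Nauk* 19(6), 1964.

[17] M. Feder, N. Merhav, M. Gutman. Universal prediction of individual sequences. *IEEE Transactions on Information Theory* 38(4), 1992.
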